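# Self-Certifying Random Projections for Manifold Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether randomly projected data can reveal how much they have been distorted, and show that they can. First, we determine the worst-case distortion of $M$ Gaussian projections on an arbitrary set in $\mathbb{R}^N$, including the leading constant. The main step compares Wishart and Gaussian quadratic forms with an error of the order of the squared Gaussian width, which is optimal and involves no logarithm or ambient dimension. Second, we prove that this distortion equals the disagreement between the two halves of the projected coordinates, up to a quadratic term and an unavoidable fluctuation of order $M^{-1/2}$. The result is a stopping rule that sees only the projections and guarantees a prescribed distortion $\epsilon$. On a $K$-dimensional manifold, with $\epsilon\to0$ and $K\gg\log(1/\epsilon)$, it uses $1+o(1)$ times as many projections as an oracle that sees the original data.

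## 1 Introduction

High-dimensional data are often acquired through a small number of random linear measurements. When the data lie on a low-dimensional manifold, such measurements nearly preserve all pairwise distances [2]. Hegde, Wakin and Baraniuk [1] deduced that the Grassberger–Procaccia (GP) dimension estimator and Isomap can be run directly on the projections. The number of measurements they prescribe depends on the dimension, volume and condition number of the manifold, none of which is known before the manifold has been learned.

To avoid this circularity, they propose an algorithm, ML-RP, that adds projections one at a time until Isomap reports a small residual variance. It is meant to take enough measurements and no more. However, residual variance describes how flat the projected data are, and flat data can be badly distorted. At $M=1$ the projected points are collinear. A connected fixed-radius neighborhood graph then reproduces their distances exactly, and the residual variance is zero. Read literally, ML-RP stops on its first pass.

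The goal of ML-RP therefore remains to be met. Consider two observers of the same stream of projections:

1. **The oracle** holds the original data and stops as soon as every squared distance is preserved to within a factor $1\pm\epsilon$.
2. **The receiver** holds only the projections and does not know a single true distance.

How many more projections does the receiver need?

We show that, to first order, it needs no more. There are three steps. First, we find the distortion of a Gaussian projection on an arbitrary set, with the exact leading constant and a remainder of optimal order. Second, we show that a simple statistic of the projected set obeys the same law. Third, we turn this statistic into a stopping rule and compare it with the oracle on the same sequence of projections.

Section 2 gives definitions and reviews earlier work. Section 3 states the bounds on distortion, and Section 4 presents the stopping rule. Section 5 tests the sharpness of the bounds on examples, and Section 6 discusses what remains open. The main proofs are in the appendices.

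## 2 Background

Let $X\subset\mathbb{R}^N$ be any set with at least two points, such as a manifold or a sample from one. Its set of unit secants is
$$T=\left\{\frac{x-y}{\|x-y\|}:x,y\in X,\ x\ne y\right\}.$$
Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\mathbb{R}^N$. Let $G$ have rows $g_1,\dots,g_M$, and put
$$\Phi_M=G/\sqrt M,\qquad S=G^\top G,\qquad A=S-MI.$$
The letters $C,c$ denote positive absolute constants, which may change from line to line.

Sensors that use a random orthoprojector $O$, as in [1], also fit this model. For $M\le N$, Gram–Schmidt writes $G$ as $O$ multiplied on the left by an independent triangular matrix of known law. The receiver can draw that matrix itself and form $\Phi_MX$ from $OX$.

**Definition 2.1** *The* distortion *of $\Phi_M$ on $X$ is*
$$D_M=\sup_{u\in T}\big|\,\|\Phi_Mu\|^2-1\,\big|.$$
*For even $M$, let $z'$ and $z''$ denote the first and last $M/2$ coordinates of $z\in\mathbb{R}^M$. The* imbalance *of the projected set is*
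$$B_M=\sup_{z\in\Phi_MX-\Phi_MX,\ z\ne0}\ \frac{\big|\,\|z'\|^2-\|z''\|^2\,\big|}{\|z'\|^2+\|z''\|^2}.$$

The receiver can compute $B_M$ but not $D_M$.

The usual control on $D_M$ comes from the Gaussian width $w=\mathbb{E}\sup_{u\in T}|g_1\cdot u|$, which is always at least $\sqrt{2/\pi}$.

**Theorem 2.2** [5] *Let $T$ be a nonempty set of unit vectors, and let $e_M\in[\sqrt M-1,\sqrt M]$ be the mean length of a standard Gaussian vector in $\mathbb{R}^M$. Then*
$$e_M-w\le\mathbb{E}\inf_{u\in T}\|Gu\|\le\mathbb{E}\sup_{u\in T}\|Gu\|\le e_M+w.$$

Thus about $4w^2/\epsilon^2$ projections suffice when $w$ is large and $\epsilon$ is small. This count can be too large by a constant factor (Section 5), as can the bounds for manifolds in [2, 3, 4]. Leading constants are known for special sets, including ellipsoids [6] and sparse vectors [7], and have been estimated for random manifolds [8].

On the discrete cube, Zhao [9] compared the Hopfield and Sherrington–Kirkpatrick free energies by the interpolation method of Guerra and Toninelli [10]. We use the same interpolation between a Wishart and a Gaussian matrix. His error bound grows as the cube of the inverse temperature, so it does not extend directly to suprema. General Gaussian approximations for suprema [11] have slower rates and depend on entropy bounds for the index set.

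Checking one group of measurements against another is an established idea. Held-out measurements are used to validate reconstructed signals in [12, 13]. Balabanov and Nouy [14] certify a subspace embedding with a second sketch, whose own distortion enters the certificate. Bootstrap estimates of sketching error in the operator norm are available under spectral decay [15, 16]. The imbalance is a self-normalized form of the maximum discrepancy of Bartlett, Boucheron and Lugosi [17]. Symmetrization relates such statistics to the true error up to constant factors. Matching the oracle requires the factor to be one.

## 3 Bounds on the distortion and on its estimate from projected data

Let $W=(\Xi+\Xi^\top)/\sqrt2$, where $\Xi$ is an $N\times N$ matrix of independent standard Gaussians. This is the Gaussian orthogonal ensemble, and $\sqrt M\,W$ has the same mean and covariance as $A$. The quantity that governs distortion is
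$$\lambda=\mathbb{E}\sup_{u\in T}u^\top Wu.$$
It satisfies $0\le\lambda\le2w$ and $w\le C(\lambda+1)$ (Lemma A.1).

When $M\ll N$, the matrices $A$ and $\sqrt M\,W$ are very different, since $A+MI$ has rank $M$. Our first result shows that their expected maxima over any set are nevertheless close. It is proved in Appendix B.

**Theorem 3.1** *Let $T$ be any nonempty set of unit vectors in $\mathbb{R}^N$, with Gaussian width $w$. For every $M\ge1$, every bounded $h:T\to\mathbb{R}$ and each sign $\sigma=\pm1$,*
$$\Big|\,\mathbb{E}\sup_{u\in T}\big(h(u)+\sigma\,u^\top Au\big)-\mathbb{E}\sup_{u\in T}\big(h(u)+\sqrt M\,u^\top Wu\big)\Big|\le Cw^2.\tag{1}$$

For $h=0$ the main term is $\sqrt M\lambda$, while the error does not grow with $M$ or $N$. The Gaussian side does not depend on $\sigma$, so the worst expansion and the worst contraction agree to first order.

The function $h$ lets us apply (1) to half of the rows while holding the other half fixed. Adding the two halves gives the distortion, and subtracting them gives the numerator of the imbalance. Since $W$ and $-W$ have the same law, both operations lead to the same answer. This gives our second result, proved in Appendix C.

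**Theorem 3.2** *There are absolute constants $C$ and $C_0\ge1$ with the following property. Let $X\subset\mathbb{R}^N$ have at least two points, and let $1\le t\le M$. With probability at least $1-e^{-t}$,*
$$\Big|D_M-\frac{\lambda}{\sqrt M}\Big|\le C\Big(\frac{\lambda^2}{M}+\sqrt{\frac tM}\Big),\tag{2}$$
*and, if $M$ is even,*
$$\big|\min(D_M,1)-B_M\big|\le C_0\Big(B_M^2+\sqrt{\frac tM}\Big).\tag{3}$$

The right side of (3) contains no unknown property of $X$. The theorem also does not assume that $M$ is large enough for $X$: if the distortion is large, the imbalance reports it.

## 4 When can the receiver stop?

We keep the incremental structure of ML-RP and replace its test by (3). Fix a tolerance $\epsilon$ and a failure probability $\rho$, both in $(0,1)$, and put $t_M=\log(4M^2/\rho)$.

**Algorithm 1** Self-certifying projections
___
$M\leftarrow2$. Acquire two projections of $X$.

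**while** $B_M+C_0\big(B_M^2+\sqrt{t_M/M}\big)>\epsilon$ **do**

&emsp;Acquire two more projections and set $M\leftarrow M+2$.

**end while**

**return** $\widehat M=M$ and $\Phi_{\widehat M}X$.
___

Every acquired projection is part of the output. For $n$ points, running sums allow each pass to be carried out in $O(n^2)$ operations.

The oracle stops at $M_*=\min\{M\ge1:D_M\le\epsilon\}$. No rule can stop earlier and be correct. The following is also proved in Appendix C.

**Theorem 4.1** *Let $X\subset\mathbb{R}^N$ have at least two points, and put $\ell=\log\frac{2+\lambda}{\epsilon\rho}$. With probability at least $1-\rho$, Algorithm 1 halts, its output satisfies $D_{\widehat M}\le\epsilon$, and*
$$\lambda-C(\epsilon\lambda+\sqrt\ell)\ \le\ \epsilon\sqrt{M_*}\ \le\ \epsilon\sqrt{\widehat M}\ \le\ \lambda+C(\epsilon\lambda+\sqrt\ell).\tag{4}$$

In particular, when $\epsilon+\sqrt\ell/\lambda$ is small, both observers stop near $\lambda^2/\epsilon^2$, and
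$$\widehat M/M_*\le1+C\big(\epsilon+\sqrt\ell/\lambda\big).$$
If $X$ is a smooth $K$-dimensional manifold, the closure of $T$ contains the unit sphere of a tangent space, so $\lambda\ge(2-o(1))\sqrt K$. The ratio therefore tends to one whenever $\epsilon\to0$ and $K/\log(1/(\epsilon\rho))\to\infty$. This holds uniformly in the volume, the condition number and $N$.

The certificate carries over to the learning algorithms studied in [1]. Let $X$ be finite, let $\Phi=\Phi_{\widehat M}$, and put $r_\pm=r\sqrt{1\pm\epsilon}$. Write $C_X(r)$ for the GP correlation sum, the fraction of pairs at distance less than $r$. Write $d_X^r$ for the Isomap shortest-path distance in the graph formed by those pairs. Comparing the graphs edge by edge gives
$$C_{\Phi X}(r_-)\le C_X(r)\le C_{\Phi X}(r_+),\qquad\frac{d_{\Phi X}^{\,r_+}}{\sqrt{1+\epsilon}}\le d_X^{\,r}\le\frac{d_{\Phi X}^{\,r_-}}{\sqrt{1-\epsilon}}.$$
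The receiver can thus bracket, at every scale, the correlation sums and graph distances of data it has never seen.

## 5 Examples and lower bounds

**Hyperspheres.** Let $X$ be a round $K$-sphere, as in the experiments of [1]. Then $T$ is the unit sphere of a $(K+1)$-dimensional subspace, so $w\sim\sqrt K$ and $\lambda\sim2\sqrt K$. In the regime just described, the algorithm stops at $(4+o(1))K/\epsilon^2$.

Now let $K\to\infty$ through odd values, with $M$ even and $K/M\to\kappa\in(0,1/2)$. The limits of the extreme Wishart [18] and Jacobi [19] eigenvalues give, in probability,
$$D_M\to2\sqrt\kappa+\kappa,\qquad B_M\to2\sqrt{\kappa(1-\kappa)},$$
while $\lambda/\sqrt M\to2\sqrt\kappa$. Taking $\kappa$ small shows that the terms $w^2$ in (1), $\lambda^2/M$ in (2) and $B_M^2$ in (3) have the correct order.

**Simplices.** Let $X$ consist of $n$ orthonormal vectors. Then $w\sim2\sqrt{\log n}$. On the other hand $\lambda\le\sqrt{8\log n}$, since $\lambda$ is the expected maximum of fewer than $n^2$ centered Gaussians of variance 2. The count $4w^2/\epsilon^2$ is therefore asymptotically exact for spheres and at least twice too large for simplices. Here the receiver does better than a user who knows $w$ and applies Theorem 2.2.

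**Two points.** Let $X_s=\{0,se\}$, where $e$ is a unit vector and $s>0$ is unknown. Here $\lambda=0$. This example shows that additive terms of order $M^{-1/2}$ in (3) and of constant order in (4) are necessary for every method.

**Proposition 5.1** *(a) For $M\ge2$, no function of $\Phi_MX_s$ is within $c/\sqrt M$ of $D_M$ with probability at least $1/2$ for all $s$.*

*(b) Suppose a stopping rule sees only the projections and achieves distortion at most $\epsilon$ with probability at least $3/4$ for all $s$. Then, for some $s$, it uses more than $c/\epsilon^2$ projections with probability at least $1/2$.*

*Proof.* The observation is $s\xi$, with $\xi$ standard Gaussian in $\mathbb{R}^M$, and $D_M=|\,\|\xi\|^2/M-1|$. Draw $\log s$ uniformly from $[-k,k]$. Given $\xi$, the variable $\log\|s\xi\|$ is uniform on a translate of this interval. Also, $\xi/\|\xi\|$ is independent of $\|\xi\|$. So, as $k\to\infty$, the observation and $D_M$ are independent up to an $o(1)$ error in total variation.

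For $M\ge2$ the density of $D_M$ is at most $C\sqrt M$, which proves (a). For every $M\ge1$ we have $\mathbb{P}(D_M\le\epsilon)\le C\epsilon\sqrt M$. Summing over the possible stopping times, the probability of stopping correctly by time $m$ is at most $C\epsilon\sqrt m+o(1)$. Taking $m=c/\epsilon^2$ proves (b). ∎

## 6 Discussion

A Gaussian projection of any set carries an estimate of its own distortion. The estimate is accurate enough that, for small $\epsilon$ and large $\lambda$, access to the original data saves only a vanishing fraction of the measurements. This provides the guarantee against overmeasuring that motivated ML-RP.

Several points remain open. We have not computed a numerical value for $C_0$, which an implementation would need. We do not know whether the full logarithm $\ell$ is necessary, or whether a different statistic could remove the quadratic term in (3). Finally, the proof relies on Gaussian integration by parts and does not cover the binary or structured measurements used by many sensing devices.

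## Appendix A: Standard Gaussian estimates

We use Gaussian concentration, the Sudakov–Fernique comparison and Sudakov's minoration in their usual forms [20]. We also use the Maurey–Pisier inequality [21]: a locally Lipschitz function $f$ of a standard Gaussian vector satisfies $\|f-\mathbb{E}f\|_{L^p}\le C\sqrt p\,\big\|\,\|\nabla f\|\,\big\|_{L^p}$ for $p\ge1$.

**Lemma A.1** *Let $T$ be a nonempty set of unit vectors.*

*(a) $0\le\lambda\le2w$ and $w\le C(\lambda+1)$.*

*(b) $\big\|\sup_T|u^\top Wu|\big\|_{L^2}\le Cw$ and $\big\|\sup_T|u^\top Au|\big\|_{L^2}\le C(\sqrt Mw+w^2)$.*

*(c) For fixed signs $\sigma_i$, let $f=\sup_T\sum_{i\le M}\sigma_i((g_i\cdot u)^2-1)$. For $t\ge1$, with probability at least $1-e^{-t}/4$,*
$$|f-\mathbb{E}f|\le C(\sqrt{Mt}+w\sqrt t+t).$$
*If some $\sigma_i=1$, then $\mathbb{E}f\ge w^2-1$.*

*Proof.* We may assume $T=-T$.

(a) The process $u^\top Wu$ is centered, and
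$$\mathbb{E}(u^\top Wu-v^\top Wv)^2=4\big(1-(u\cdot v)^2\big)=2(1+u\cdot v)\|u-v\|^2.$$
Sudakov–Fernique gives $\lambda\le2w$.

Choose a maximal family $v_1,\dots,v_n\in T$ with $(v_i\cdot v_j)^2\le1/2$ for $i\ne j$. Sudakov's minoration gives $\sqrt{\log n}\le C\lambda$. The $2n$ caps $\{u\in T:\pm u\cdot v_i>1/\sqrt2\}$ cover $T$. Within a cap all inner products are nonnegative, so Sudakov–Fernique bounds the expected supremum of $g_1\cdot u$ on the cap by $\lambda/\sqrt2$. Concentration then gives $w\le\lambda/\sqrt2+\sqrt{2\log(2n)}$.

(b) Each of $\sup_T(\pm u^\top Wu)$ has mean $\lambda$ and variance at most 2, which gives the first bound. Let $\zeta=\sup_T|\,\|Gu\|-\sqrt M|$. Theorem 2.2 and concentration give $\|\zeta\|_{L^p}\le C(w+\sqrt p)$. The second bound follows from $|u^\top Au|\le\zeta(2\sqrt M+\zeta)$.

(c) We have $\|\nabla f\|\le2(\sqrt M+\zeta)$. Apply the Maurey–Pisier and Markov inequalities with $p=t+2$. If $\sigma_i=1$, Jensen's inequality in the other rows gives $\mathbb{E}f\ge\mathbb{E}\sup_T(g_i\cdot u)^2-1\ge w^2-1$. ∎

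## Appendix B: Proof of Theorem 3.1

We smooth the maximum and interpolate between $A$ and $\sqrt M\,W$. The derivative along the path is a third central moment, for which a termwise bound diverges as the smoothing is removed. We instead identify its main part with the squared volume spanned by three sampled vectors. That volume is dominated by a weighted squared area of the triangle formed by their rank-one projectors. Integration by parts bounds the area uniformly in the smoothing.

### B.1 An inequality for three vectors

Let $\langle\cdot\rangle$ denote the average over independent samples $u,u_1,u_2,u_3$ from a finitely supported law on the unit sphere. Put
$$P=uu^\top,\qquad Q=\langle P\rangle,\qquad\bar P=P-Q,$$
and define $P_i,\bar P_i$ in the same way from $u_i$.

In this subsection $S$ is any positive semidefinite matrix. On symmetric matrices we use the symmetric bilinear forms
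$$(E,F)=\operatorname{tr}(EF),\qquad(E,F)_S=\operatorname{tr}(SEF),$$
and the norm $\|E\|^2=(E,E)$. Let $c_{ij}=(\bar P_i,\bar P_j)$ and $s_{ij}=(\bar P_i,\bar P_j)_S$. Define
$$U=\operatorname{tr}\big[S(Q-2Q^2+2Q^3-Q\operatorname{tr}Q^2)\big],$$
$$V=\langle s_{11}c_{22}-s_{12}c_{12}\rangle,\qquad Y=\big\langle\operatorname{tr}(S\bar P)\operatorname{tr}(\bar P^2)\big\rangle.$$

**Lemma B.1** *The following hold:*
$$\langle\operatorname{tr}(S\bar P^3)\rangle=U+Y/2,\tag{5}$$
$$\big\langle(P_1,\bar P_1)_S(P_1,\bar P_1)-(P_1,\bar P_2)_S(P_1,\bar P_2)\big\rangle=V+Y/2,\tag{6}$$
$$0\le U\le6V.\tag{7}$$

*Proof.* Substitute $P_1=Q+\bar P_1$ into $(P_1,P_1)=1$ and $(P_1,P_1)_S=\operatorname{tr}(SP_1)$, and subtract the averages. This gives
$$2(Q,\bar P_1)=\langle c_{11}\rangle-c_{11},\qquad2(Q,\bar P_1)_S=\operatorname{tr}(S\bar P_1)+\langle s_{11}\rangle-s_{11}.\tag{8}$$

Since $P^2=P$ and $PQP=(P,Q)P$, we have
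$$\langle\bar P^3\rangle=Q-2Q^2+2Q^3-\langle(P,Q)P\rangle.$$
By (8), the last average equals $Q\operatorname{tr}Q^2-\frac12\langle c_{11}\bar P_1\rangle$. This proves (5).

Let $\alpha=\langle(Q,\bar P)_S(Q,\bar P)\rangle$. By (8), the first product in (6) has average $\langle s_{11}\rangle\langle c_{11}\rangle+Y/2+\alpha$. Since $\langle\bar P_1\rangle=0$, the second has average $\langle s_{12}c_{12}\rangle+\alpha$. This proves (6).

Both $U$ and $V$ are linear in $S$, so for (7) we may take $S=gg^\top$.

*The quantity $U$ as a volume.* Let $R$ be the Gram matrix of $u_1,u_2,u_3$, let $\Pi$ be the orthogonal projector onto their span, and let $\xi_i=g\cdot u_i$. Then
$$\xi^\top\operatorname{adj}(R)\,\xi=\det R\,\|\Pi g\|^2,$$
with both sides zero when $R$ is singular. The entries of the adjugate have the form $\operatorname{adj}(R)_{11}=1-R_{23}^2$ and $\operatorname{adj}(R)_{12}=R_{13}R_{23}-R_{12}$. Averaging gives
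$$\big\langle\det R\,\|\Pi g\|^2\big\rangle=3(1-\operatorname{tr}Q^2)\,g^\top Qg+6\,g^\top(Q^3-Q^2)g=3U.\tag{9}$$
In particular $U\ge0$.

*The quantity $V$ as an area.* Define the alternating bilinear map $\Theta(E,F)=Eg\otimes F-Fg\otimes E$. Expanding the square gives $\langle\|\Theta(\bar P_1,\bar P_2)\|^2\rangle=2V$. Moreover,
$$\Theta(P_2-P_1,P_3-P_1)=\Theta(\bar P_1,\bar P_2)+\Theta(\bar P_2,\bar P_3)+\Theta(\bar P_3,\bar P_1).$$
The inner product of any two distinct terms on the right is linear in some $\bar P_i$, so it averages to zero. Hence $m=\|\Theta(P_2-P_1,P_3-P_1)\|^2$ satisfies $\langle m\rangle=6V$. By (9), it remains to prove the pointwise inequality
$$\det R\,\|\Pi g\|^2\le3m.\tag{10}$$

*The pointwise inequality.* We may assume that $u_1,u_2,u_3$ are linearly independent. Let $\Pi_0$ project onto the span of $u_1,u_2$, and let $\nu$ be a unit vector orthogonal to that plane within the span of all three. Write
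$$q=1-R_{12}^2,\qquad\eta=\nu\cdot u_3,\qquad p=\Pi_0g,\qquad\Pi g=p+z\nu.$$
Then $\det R=q\eta^2$.

The matrix $E=P_2-P_1$ satisfies $E^2=q\Pi_0$, so $\|E\|^2=2q$ and $\|Eg\|^2=q\|p\|^2$. Subtract a multiple of $E$ from $P_3-P_1$ to obtain $F$ with $(E,F)=0$. Then
$$m=\|\Theta(E,F)\|^2=q\|p\|^2\|F\|^2+2q\|Fg\|^2.$$
We have $F\nu=\eta u_3$ and $Fg=Fp+z\eta u_3$. Therefore $|\eta|\le\|F\|$ and $|z\eta|\le\|Fg\|+\|F\|\|p\|$. It follows that
$$\det R\,\|\Pi g\|^2=q\eta^2(\|p\|^2+z^2)\le q\big(3\|F\|^2\|p\|^2+2\|Fg\|^2\big)\le3m.\qquad∎$$

### B.2 Interpolation

We may assume that $T$ is finite. Indeed, the graph of $h$ has a countable dense subset, so the general case follows by monotone convergence.

If $M\le w^2$, Lemma A.1(b) shows that both expectations in (1) are within $Cw^2$ of $\max h$. So assume $M>w^2$. The same lemma provides a number $L\le C\sqrt Mw$ that bounds the $L^2$ norms of both $\max_T|u^\top Au|$ and $\sqrt M\max_T|u^\top Wu|$.

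Take $W$ independent of $G$, and fix $\beta>0$. For $(a,b)\in\mathbb{R}^2$ put
$$H=aA+b\sqrt M\,W,\qquad\psi(a,b)=\mathbb{E}\log\sum_{u\in T}e^{\beta h(u)+u^\top Hu}.$$
The function $\psi$ is smooth and convex, and its partial derivatives satisfy $|\psi_a|,|\psi_b|\le L$.

We apply Lemma B.1 with $S=G^\top G$ to the law $\pi(u)\propto e^{\beta h(u)+u^\top Hu}$. Let $\partial_E$ denote differentiation with respect to $H$ in a symmetric direction $E$. Then
$$\partial_E\pi(u)=\pi(u)(E,\bar P),\qquad\partial_EQ=\langle(E,\bar P)\bar P\rangle,\qquad\partial_E\langle\bar P^2\rangle=\langle(E,\bar P)\bar P^2\rangle.\tag{11}$$

For fixed $E$ and a bounded smooth function $\varphi$ with bounded gradient, Gaussian integration by parts gives
$$\mathbb{E}\big[(\sqrt MW,E)\,\varphi(H)\big]=2Mb\,\mathbb{E}\,\partial_E\varphi,\qquad\mathbb{E}\big[(A,E)\,\varphi(H)\big]=a\,\mathbb{E}\,\partial_{ES+SE}\varphi.\tag{12}$$
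The second identity is the sum over $i$ of $\mathbb{E}[(g_i^\top Eg_i-\operatorname{tr}E)\varphi]=\mathbb{E}[(Eg_i)\cdot\nabla_{g_i}\varphi]$. Note also that $(ES+SE,F)=2(E,F)_S$.

Apply (11) and (12) to the coordinates of $Q$ and $\langle\bar P^2\rangle$ in an orthonormal basis of symmetric matrices. We obtain
$$\psi_b=\mathbb{E}(\sqrt MW,Q)=2Mb\,\mathbb{E}\langle\operatorname{tr}\bar P^2\rangle$$
and
$$\begin{aligned}\psi_a=\mathbb{E}(A,Q)&=2a\,\mathbb{E}\langle\operatorname{tr}(S\bar P^2)\rangle\\&=2Ma\,\mathbb{E}\langle\operatorname{tr}\bar P^2\rangle+2a\,\mathbb{E}(A,\langle\bar P^2\rangle)\\&=2Ma\,\mathbb{E}\langle\operatorname{tr}\bar P^2\rangle+4a^2\,\mathbb{E}\langle\operatorname{tr}(S\bar P^3)\rangle.\end{aligned}$$
Differentiating the formula for $\psi_b$ in $a$, and using $\operatorname{tr}\bar P=0$, gives $\psi_{ab}=2Mb\,\mathbb{E}Y$. By (5),
$$b\psi_a-a\psi_b=4a^2b\,\mathbb{E}U+\frac{a^2}{M}\psi_{ab}.\tag{13}$$

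To bound $\mathbb{E}U$, consider
$$J=\mathbb{E}\big\langle(A,P)(\sqrt MW,P)\big\rangle.$$
By Cauchy–Schwarz, $|J|\le L^2$. For each $u\in T$, apply (12) with $E=uu^\top$, first in $W$ and then in $A$. Using (11) and (6),
$$\begin{aligned}J&=2Mb\sum_{u\in T}\mathbb{E}\big[(A,P)\,\pi(u)\,(P,P-Q)\big]\\&=4Mab\,\mathbb{E}\big\langle(P_1,\bar P_1)_S(P_1,\bar P_1)-(P_1,\bar P_2)_S(P_1,\bar P_2)\big\rangle\\&=4Mab\,\mathbb{E}V+a\psi_{ab}.\end{aligned}$$
Thus $4M|ab|\,\mathbb{E}V\le L^2+|a\psi_{ab}|$. Combining this with (7) and (13) yields
$$|b\psi_a-a\psi_b|\le\frac{6|a|L^2+7a^2|\psi_{ab}|}{M}.\tag{14}$$

The left side of (14) is the absolute value of the angular derivative of $\psi$. We now choose a circle on which $\psi_{ab}$ is small on average. By convexity, $|\psi_{ab}|\le(\psi_{aa}+\psi_{bb})/2$. Since $\|\nabla\psi\|\le\sqrt2L$, the divergence theorem gives
$$\iint_{a^2+b^2\le4\beta^2}|\psi_{ab}|\,da\,db\le\tfrac12\cdot4\pi\beta\cdot\sqrt2L\le9\beta L.$$
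Hence there is a radius $r\in[\beta,\beta(1+M^{-1/2})]$ with
$$\int_0^{2\pi}|\psi_{ab}(r\cos\theta,r\sin\theta)|\,d\theta\le\frac{9L\sqrt M}{\beta}.$$
Integrate (14) along the quarter circle from $(\sigma r,0)$ to $(0,r)$. As $r\le2\beta$,
$$|\psi(\sigma r,0)-\psi(0,r)|\le\beta\Big(\frac{12L^2}{M}+\frac{252L}{\sqrt M}\Big).$$
Replacing $r$ by $\beta$ changes each endpoint value by at most $\beta L/\sqrt M$. Therefore
$$\frac1\beta|\psi(\sigma\beta,0)-\psi(0,\beta)|\le\frac{12L^2}{M}+\frac{254L}{\sqrt M}\le Cw^2.$$
As $\beta\to\infty$, the left side tends to the left side of (1). ∎

## Appendix C: Proofs of Theorems 3.2 and 4.1

### C.1 Proof of Theorem 3.2

For even $M$, write $A=A'+A''$, where $A'$ and $A''$ are the sums of $g_ig_i^\top-I$ over the two halves of the rows. Put
$$\widetilde B=\frac1M\sup_T|u^\top(A'-A'')u|.$$
This is the imbalance without its denominator $\|\Phi_Mu\|^2$. That denominator lies in $[1-D_M,1+D_M]$, so
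$$|\widetilde B-B_M|\le B_MD_M.\tag{15}$$
For odd $M$, omit all statements below about $A'$, $A''$ and $\widetilde B$.

By Theorem 3.1, both of $\sup_T(\pm u^\top Au)$ have mean $\sqrt M\lambda+O(w^2)$. The same is true of $\sup_T(\pm u^\top(A'-A'')u)$. To see this, let $W',W''$ be independent copies of $W$. Condition on $A''$, absorb it into $h$, and replace $\pm A'$ by $\sqrt{M/2}\,W'$. Then condition on $W'$ and replace $\mp A''$ by $\sqrt{M/2}\,W''$. The resulting sum has the law of $\sqrt M\,W$.

For any $t\ge1$, let $\Omega(M,t)$ be the event that these suprema all satisfy the deviation bound of Lemma A.1(c). There are at most four of them, so $\Omega(M,t)$ has probability at least $1-e^{-t}$. Put
$$\mu=\lambda/\sqrt M,\qquad v=w/\sqrt M,\qquad\delta=\sqrt{t/M}.$$
On $\Omega(M,t)$, each $Z\in\{D_M,\widetilde B\}$ satisfies
$$|Z-\mu|\le C(v^2+\delta+\delta^2),\qquad Z\ge v^2-\frac1M-C(\delta+v\delta+\delta^2).$$
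The second inequality uses the lower bound on the mean in Lemma A.1(c). It implies $v^2\le2Z+C(\delta+\delta^2)$. Lemma A.1(a) gives $\mu\le2v$ and $v^2\le C(\mu^2+\delta^2)$. Hence
$$|Z-\mu|\le C(\mu^2+\delta+\delta^2),\qquad\mu^2\le C(Z+\delta+\delta^2).\tag{16}$$

Now suppose $\delta\le1$. The first inequality in (16) gives (2). The two together give $\mu+\mu^2\le C(Z+\delta)$. Substituting this bound on $\mu$ into the first yields
$$|Z-\mu|\le C(Z^2+\delta).\tag{17}$$
They also give $D_M\le\mu+C(\mu^2+\delta)\le C(\widetilde B+\delta)$. By (15),
$$\widetilde B\le B_M+CB_M(\widetilde B+\delta).$$
If $B_M\le c$ for a small enough $c$, it follows that $\widetilde B$ and $D_M$ are both at most $C(B_M+\delta)$. Then (15) and (17) give
$$|D_M-B_M|\le|D_M-\mu|+|\mu-\widetilde B|+B_MD_M\le C(B_M^2+\delta).$$
Since $B_M\le1$, this implies (3). If $B_M>c$, then (3) holds as soon as $C_0\ge c^{-2}$. ∎

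### C.2 Proof of Theorem 4.1

We work on the event $\bigcap_{M\ge1}\Omega(M,t_M)$, whose probability is at least $1-\sum_M\rho/(4M^2)\ge1-\rho$. For each $M$, let $\mu$ and $\delta$ be as above with $t=t_M$.

*Correctness.* If the algorithm stops at $M$, then $\delta\le\epsilon<1$. So (3) applies and gives $\min(D_M,1)\le\epsilon$. Thus $D_{\widehat M}\le\epsilon$ and $M_*\le\widehat M$.

*Upper bound.* Suppose $M$ is even and $\mu,\delta\le1$. By (16), $D_M$ and $\widetilde B$ are at most $C(\mu+\delta)$. By (15) and $B_M\le1$, so is $B_M$. A second use of (15) and (16) gives, for an absolute constant $C_1\ge1$,
$$B_M+C_0(B_M^2+\delta)\le\mu+C_1(\mu^2+\delta).\tag{18}$$

If the algorithm continues past an even $M$, then $\epsilon\le(1+C_1\epsilon)\mu+C_1\delta$. This is immediate when $\mu\ge\epsilon$ or $\delta\ge1$, and follows from (18) otherwise. Equivalently,
$$\epsilon\sqrt M\le(1+C_1\epsilon)\lambda+C_1\sqrt{t_M}.\tag{19}$$
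Since $t_M\le\log(4/\rho)+2\sqrt M$, this forces
$$M\le C\big(\epsilon^{-2}\lambda^2+\epsilon^{-2}\log(4/\rho)+\epsilon^{-4}\big).$$
So the algorithm halts, and $t_M\le C\ell$ for all $M\le\widehat M$. It cannot stop at $M=2$, because $t_2>2$. Taking $M=\widehat M-2$ in (19) proves the upper bound in (4).

*Lower bound.* Take $M=M_*$, so that $D_M\le\epsilon$ and $t_M\le C\ell$. If $\delta\le1$, then (17) gives $\mu\le\epsilon+C(\epsilon^2+\delta)$. If $\delta>1$, the second inequality in (16) gives $\mu\le C\delta$. In both cases
$$\lambda\le(1+C\epsilon)\,\epsilon\sqrt{M_*}+C\sqrt\ell,$$
which gives the lower bound in (4). ∎
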